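# On Learning a Class versus Refuting It

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadhan (COLT 2017) showed that PAC-learning a class $\mathcal P$ is equivalent to refuting equations with random right-hand sides ("RRHS-refutation") over the dual class $\mathcal P^*$, and that for DNF formulas the dual can be dropped. We ask when it can be dropped in general.

For decision trees it cannot. For every $\epsilon>0$, we learn size-$s$ decision trees on $t$ variables, under arbitrary distributions, from *polynomially many* examples in time $2^{O((s+t)^\epsilon)}$. A refuter for decision trees with such parameters would break all subexponentially secure local pseudorandom generators of polynomial stretch. We also prove, unconditionally, that there is no PAC reduction in either direction between decision trees and their dual.

For general classes and nonuniform algorithms, we show that the dual can always be dropped if and only if all polynomial-size circuits are learnable. The uniform analogue fails relative to an oracle, because learnability by black-box algorithms is closed under duality.

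## 1. Introduction

Vadhan (2017), extending an argument of Daniely, Linial, and Shalev-Shwartz (2014), characterized efficient PAC learning by a refutation problem. The constraints to be refuted come from the *dual* class, in which concepts and examples have exchanged roles. He then showed that DNF formulas and their dual reduce to each other, so that learning DNF is equivalent to refuting DNF. Conjunctions, parities, and halfspaces have the same symmetry, and one might suspect that the dual is only bookkeeping.

In this paper, we ask whether learning a class is ever different from refuting that same class. Duality has been studied for the VC dimension (Assouad, 1983), the statistical query dimension (Sherstov, 2008), and the Littlestone dimension (Hatami and Lalov, 2026), but those results do not concern running time.

Our first answer is that the two problems differ for decision trees, and the reason is a new learning algorithm. Ehrenfeucht and Haussler (1989) learn trees of size $s$ on $t$ variables with time and sample complexity $t^{O(\log s)}$. With only polynomially many examples, the distribution-free algorithms known to us search exhaustively, in time exponential in $s$ or $t$. For every integer $r\ge1$, we give a learner that outputs a decision tree, using

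$$O\big(s\,(2t)^{r-1}\log 2t\big)\ \text{ examples}\qquad\text{and}\qquad \exp\big(O(r\,s^{1/r}\log 2st)\big)\ \text{ time.}$$

Tradeoffs between time and examples go back to Decatur, Goldreich, and Ron (1999). A recent one is due to Lu (2026), who learns intersections of two halfspaces in dimension $d$ from polynomially many examples in time $2^{O(d/\log d)}$.

Under a standard assumption on local pseudorandom generators, *refuting* decision trees admits no tradeoff like ours (Theorem 9). The idea behind the learner also gives an unconditional separation: any PAC reduction between decision trees and their dual must blow up size $N$ to $N^{\Omega(\sqrt{\log N})}$ (Corollary 12).

Next we determine how large the gap can be in general. Given a commitment scheme, it is not hard to contrive a class that is easy to refute and hard to learn. We show that no cryptographic assumption is needed: there is an easily refuted class that is as hard to learn as arbitrary circuits (Theorem 13). This holds even though hardness of learning does not imply auxiliary-input one-way functions in all relativized worlds (Xiao, 2009).

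That theorem is nonuniform, and our last result explains why. If a class is defined using an oracle and is learnable for every oracle, then so is its dual, with polynomially many queries (Lemma 15). Consequently there is a relativized world where learning is hard, yet the equivalence known for DNF holds for *every* class (Theorem 16).

## 2. Learning, Refutation, and Duality

We follow the notation of Vadhan (2017). A function $\mathrm{Eval}:\{0,1\}^s\times\{0,1\}^t\to\{0,1\}$, given for all $s,t\ge1$, defines the class $\mathcal P$ of functions $p_x=\mathrm{Eval}(x,\cdot)$ and the dual class $\mathcal P^*$ of functions $\mathrm{Eval}(\cdot,y)$. All algorithms receive $s$ and $t$ in unary.

**Definition 1** *$\mathcal P$ is* PAC learnable *if there are a polynomial $m(s,t)$ and a polynomial-time algorithm with the following property. For every $x$ and every distribution $\mathcal D$, given $y_1,\dots,y_{m+1}\leftarrow\mathcal D$ and $p_x(y_1),\dots,p_x(y_m)$, it outputs $p_x(y_{m+1})$ with probability at least $2/3$.*

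**Definition 2** *$\mathcal P$ is* RRHS-refutable *if there are a polynomial $n(s,t)$ and a polynomial-time algorithm that, given equations $p_{x_1}(y)=b_1,\dots,p_{x_n}(y)=b_n$ in the unknown $y$, satisfies:*

1. *(Soundness) If the system is satisfiable, it outputs 1 with probability at most $1/3$.*
2. *(Completeness) For all $x_1,\dots,x_n$, if the $b_i$ are independent uniform bits, it outputs 1 with probability at least $2/3$.*

Any two constants with a gap may replace $1/3$ and $2/3$, by running the refuter on a constant number of disjoint blocks of equations.

**Theorem 3 (Vadhan (2017), Theorem 5)** *$\mathcal P$ is PAC learnable iff $\mathcal P^*$ is RRHS-refutable.*

Our question is therefore the same as asking whether learnability is closed under duality. Both reductions in Theorem 3 call the given algorithm polynomially many times, as a black box, with the same $s$ and $t$. So the theorem also holds relative to any oracle, and for nonuniform algorithms (polynomial-size circuits).

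**Definition 4 (Pitt and Warmuth (1990))** *$\mathcal P\le_{pac}\mathcal P'$ if there are maps $f$ and $g$ of output length $\mathrm{poly}(s,t)$, with $g$ computable in polynomial time, such that $\mathrm{Eval}'(f(x),g(y))=\mathrm{Eval}(x,y)$ for all $x,y$.*

Decision trees are believed to be neither learnable nor refutable in polynomial time. To compare the two tasks, we relax the running time and keep the data polynomial.

**Definition 5** *$\mathcal P$ is* subexponentially learnable *(respectively,* subexponentially refutable*) if, for every $\epsilon>0$, Definition 1 (respectively, Definition 2) is met by an algorithm running in time $2^{O((s+t)^\epsilon)}$. The number of examples or equations must still be a polynomial, which may depend on $\epsilon$.*

Theorem 3 and PAC reductions both respect these notions. In particular, DNF is subexponentially learnable iff it is subexponentially refutable.

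## 3. Learning vs. Refuting Decision Trees

Let $DT$ be the class of decision trees. We fix an encoding in which an $s$-bit string describes a tree with at most $s$ leaves, and $O(S\log 2t)$ bits suffice for a tree with $S$ leaves.

For a nonempty set $Z$ of labelled examples, let $\sigma(Z)$ be the least number of leaves of a tree consistent with $Z$. A variable $v$ *splits* $Z$ if both restrictions $Z_{v=0}$ and $Z_{v=1}$ are nonempty. We use two facts repeatedly. First, $\sigma$ does not increase on subsets. Second, if $\sigma(Z)>1$, then the root $v$ of a smallest consistent tree splits $Z$, and

$$\sigma(Z)=\sigma(Z_{v=0})+\sigma(Z_{v=1}).\tag{1}$$

The Ehrenfeucht–Haussler algorithm greedily splits off any restriction that it can fit with a budget half as large. Each level of this recursion can enlarge the output by a factor of $t$. We split off a restriction only when its budget is *much* smaller, and otherwise search for the true root. This leaves few greedy levels, and the search is shallow because it is needed only at fairly balanced nodes.

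**Theorem 6** *Let $K\ge2$ and $r\ge1$ be integers. Given a set $Z$ of labelled examples in $\{0,1\}^t$ with $\sigma(Z)<K^r$, one can find a consistent decision tree with fewer than $K^rt^{r-1}$ leaves in deterministic time $(Kt)^{O(rK)}\cdot|Z|$.*

**Proof** For $j\ge0$ and $0\le k<K$, we define a procedure $\mathrm{Find}(Z,j,k)$ that returns a consistent tree or fails. For $k=0$, it fails if $j=0$, and otherwise returns $\mathrm{Find}(Z,j-1,K-1)$. For $k\ge1$:

- (a) If all labels in $Z$ agree, return a leaf.
- (b) For each $v$ splitting $Z$ and each $a\in\{0,1\}$, run $\mathrm{Find}(Z_{v=a},j,0)$. At the first success, run $\mathrm{Find}(Z_{v=1-a},j,k)$ and join the two trees under the root $v$. If this last call fails, fail without backtracking.
- (c) If no trial in (b) succeeds, then for each $v$ splitting $Z$ and all $k_0,k_1\ge1$ with $k_0+k_1=k$, run $\mathrm{Find}(Z_{v=0},j,k_0)$ and $\mathrm{Find}(Z_{v=1},j,k_1)$. Join the first successful pair under the root $v$, and fail if there is none.

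The algorithm is $\mathrm{Find}(Z,r,0)$.

1. *Success.* We show by induction on $|Z|$ that $\mathrm{Find}(Z,j,k)$ succeeds whenever $\sigma(Z)<(k+1)K^j$. The case $k=0$ is vacuous for $j=0$ and otherwise follows from the case $(j-1,K-1)$. So let $k\ge1$, and suppose the labels are not all equal.

   If a trial in (b) succeeds, the remaining call succeeds by induction. Otherwise, let $v$ be as in (1). By induction, both $\sigma(Z_{v=0})$ and $\sigma(Z_{v=1})$ are at least $K^j$. Put $k_0=\lfloor\sigma(Z_{v=0})/K^j\rfloor\ge1$ and $k_1=k-k_0$. Then $\sigma(Z_{v=0})<(k_0+1)K^j$, and (1) gives
   $$K^j\le\sigma(Z_{v=1})<(k_1+1)K^j.$$
   Hence $k_1\ge1$, and this choice succeeds in (c).

2. *Size.* Let $M_0=0$ and $M_j=K^jt^{j-1}-1$ for $j\ge1$. We show by induction on $j$ that trees returned by $\mathrm{Find}(\cdot,j,0)$ have at most $M_j$ leaves. This is vacuous for $j=0$.

   Assume it for $j$, and let $t_Z$ be the number of variables splitting $Z$. For $k\ge1$, a tree returned by $\mathrm{Find}(Z,j,k)$ has at most $k(1+t_ZM_j)$ leaves, by induction on $|Z|$. Indeed, step (b) adds at most $M_j$ leaves and decreases $t_Z$, while step (c) divides $k$ between the two subtrees. Taking $k=K-1$ gives $(K-1)(1+tM_j)\le M_{j+1}$.

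3. *Time.* Define the height of a call to be $j(K-1)+k$, so that $(j,0)$ and $(j-1,K-1)$ have equal height. A call with $k\ge1$ continues with the same $(j,k)$ in step (b) at most $t$ times, since $t_Z$ decreases. Together, these continuations make at most $2t(t+1)+2tK$ calls of smaller height. The initial height is $r(K-1)$, so there are $(Kt)^{O(rK)}$ calls in all. ■

**Corollary 7** *For every $r\ge1$, decision trees can be learned from $O(s(2t)^{r-1}\log 2t)$ examples in time $\exp(O(rs^{1/r}\log 2st))$. In particular, $DT$ is subexponentially learnable.*

**Proof** Take $K=\lfloor s^{1/r}\rfloor+1$, so that $s<K^r\le2^rs$. Theorem 6 finds a consistent tree with at most $M=2^rst^{r-1}$ leaves. There are $2^{O(M\log 2t)}$ such trees, so $O(M\log 2t)$ examples suffice by Occam's razor (Blumer et al., 1987). For the last claim, take $r=\lceil2/\epsilon\rceil$. ■

The case $K=2$ of Theorem 6 is the Ehrenfeucht–Haussler algorithm. Taking $r=\lceil\log s/\log\log s\rceil$ keeps the time quasipolynomial and lowers the sample complexity to $s\cdot(2t)^{O(\log s/\log\log s)}$.

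For refutation we use the following assumption. Candidates go back to Goldreich (2000), and a version of it underlies the work of Jain, Lin, and Sahai (2021).

**Assumption 8** *There are constants $k,\tau,\delta>0$ and maps $G_s:\{0,1\}^s\to\{0,1\}^{\lceil s^{1+\tau}\rceil}$, with each output bit depending on at most $k$ input bits, such that for all large $s$, no circuit of size $2^{s^\delta}$ distinguishes the output on a random seed from uniform with advantage $1/s$.*

**Theorem 9** *Under Assumption 8, $DT$ is subexponentially learnable but not subexponentially refutable.*

**Proof** The first half is Corollary 7. The second is the usual route from local generators to hardness (cf. Applebaum and Raykov, 2016; Daniely and Vardi, 2021).

Suppose that for $t=s$ there is a refuter using $n=\mathrm{poly}(s)$ equations and time $2^{O(s^{\delta/2})}$. Compose the generator with itself a constant number $i$ of times, so that it has at least $n$ outputs. By a hybrid argument, circuits of size $2^{s^\delta}-\mathrm{poly}(s)$ have advantage at most $i/s$ against the composition.

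Each output bit depends on at most $k^i$ seed bits, so it is a decision tree of constant size. Use $n$ of these trees as left-hand sides. The system is satisfiable whenever the right-hand sides come from the generator. Thus the refuter has advantage $1/3$, a contradiction. ■

## 4. Reductions

We now rule out PAC reductions with no assumption. The choices made by $\mathrm{Find}$ depend on the labels, so we first need a version of its analysis that produces a small family of sets fixed in advance.

**Lemma 10** *Let $Y$ be a nonempty finite set, let $g:Y\to\{0,1\}^t$, and let $K\ge2$, $r\ge1$, and $S<K^r$ be positive integers. There is a family $\mathcal R$ of at most $(2t+1)^{rK}$ subsets of $Y$ such that, for every tree $T$ with at most $S$ leaves, $T\circ g$ is constant on some $R\in\mathcal R$ with*
$$|R|\ge\frac{|Y|}{2S\,(2rKt)^{r-1}}.$$

**Proof** Regard the coordinates of $g$ as variables on $Y$, and put $\theta=1/(2rKt)$. Define $\mathrm{core}(R)$ by starting from $R$ and repeating the following, with ties broken in a fixed order: if a variable splits the current set and one side has fewer than $\theta|R|$ points, delete that side.

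Each variable causes at most one deletion, so $|\mathrm{core}(R)|\ge(1-t\theta)|R|$. A variable that splits a core leaves at least a $\theta$ fraction of it on each side.

Let $\mathcal R$ consist of the sets obtained from $\mathrm{core}(Y)$ by at most $rK$ steps, each of which fixes a variable and then takes the core. Clearly $|\mathcal R|\le(2t+1)^{rK}$.

Now label $Y$ by $T\circ g$, and start at $R=\mathrm{core}(Y)$. While $\sigma(R)>1$, let $K^j\le\sigma(R)<K^{j+1}$, let $v$ be as in (1), and choose a side as follows:

- If some side has $\sigma(R_{v=a})<K^j$, choose it. Call this a *jump*.
- Otherwise, choose the side maximizing $|R_{v=a}|/\sigma(R_{v=a})$.

Replace $R$ by the core of the chosen side.

A jump decreases $j$, and any other step decreases $\sigma(R)$ by at least $K^j$. So there are at most $r-1$ jumps and at most $K-1$ steps for each value of $j$. In particular, at most $rK$ cores are taken.

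Consider the ratio $|R|/\sigma(R)$, which is at least $|Y|/S$ before the first core is taken. Taking a core multiplies it by at least $1-t\theta$, and a jump multiplies it by at least $\theta$. By (1), the other choice of side does not decrease it. At the end $\sigma(R)=1$, so the labels are constant on $R$, and
$$|R|\ge(1-t\theta)^{rK}\,\theta^{r-1}\,\frac{|Y|}{S}\ge\frac{\theta^{r-1}|Y|}{2S}.\qquad■$$

For $z\in\{0,1\}^{k\times N}$ and $i=(i_1,\dots,i_k)\in[N]^k$, write $\mathrm{XOR}_z(i)=z_{1,i_1}\oplus\dots\oplus z_{k,i_k}$. For fixed $i$, this is a decision tree in $z$ with $2^k$ leaves.

**Theorem 11** *Let $N$ be a sufficiently large fourth power, and let $k\le\log_2N$, $a$, and $b$ be positive integers. Let $g:[N]^k\to\{0,1\}^t$ be any map with $t\le N^a$. If for every $z$ there is a tree $T_z$ with at most $N^b$ leaves such that $T_z\circ g=\mathrm{XOR}_z$, then $ab>k/20$.*

**Proof** Suppose $20ab\le k$. Apply Lemma 10 with $Y=[N]^k$, $S=N^b$, $K=N^{1/4}$, and $r=4b+1$. Since $a,b\le\log_2N$, we have $\log|\mathcal R|=O(N^{1/4}\log^3N)$ and $2rK\le N$. Therefore
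$$2S(2rKt)^{r-1}\le N^{b+1+4b(a+1)}\le N^{10ab}\le N^{k/2}.$$
So every $\mathrm{XOR}_z$ is constant on a member of $\mathcal R$ of size at least $N^{k/2}$.

In any set $R$ of this size, some coordinate takes at least $\sqrt N$ distinct values. Choose one tuple for each value. The corresponding linear forms in $z$ are independent, since each contains a variable absent from the others. Hence, for uniform $z$, the function $\mathrm{XOR}_z$ is constant on $R$ with probability at most $2^{1-\sqrt N}$. As $|\mathcal R|\cdot2^{1-\sqrt N}<1$, a union bound gives a contradiction. ■

For constant $a$, the resulting bound of $N^{\Omega(k)}$ leaves is tight, because a tree can simply read all of $i$.

**Corollary 12** *$DT^*\not\le_{pac}DT$ and $DT\not\le_{pac}DT^*$. Even with inefficient maps, a reduction in either direction must increase size $N$ to $N^{\Omega(\sqrt{\log N})}$.*

**Proof** A reduction in either direction maps trees to assignments and assignments to trees, preserving evaluation. Restrict it to the trees $z\mapsto\mathrm{XOR}_z(i)$ with $k=\lfloor\log_2N\rfloor$. Both these trees and their inputs have descriptions of $O(N\log N)$ bits. Theorem 11 gives $\max(a,b)>\sqrt{k/20}$. ■

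The hardness proof for DNF of Daniely and Shalev-Shwartz (2016) relies on encoding $k$-ary constraints with a polynomial blowup whose exponent does not depend on $k$. Theorem 11 shows that decision trees admit no such encoding of $k$-ary parity constraints.

## 5. Relation to Hardness of Learning

In this section, evaluation functions and algorithms are nonuniform, that is, they are polynomial-size circuits.

**Theorem 13** *For every class $\mathcal C$ there is a class $\mathcal P$ such that:*

1. *$\mathcal P$ is RRHS-refutable.*
2. *If $\mathcal P$ is PAC learnable, then so is $\mathcal C$.*

Each example of $\mathcal P$ will carry a commitment to the concept. We adapt the scheme of Naor (1991), with $\mathcal C$ itself in place of the pseudorandom generator. Since the left-hand sides in RRHS-refutation are worst-case, the committer must be allowed to choose them. We therefore settle for binding to a short list, and we use the minimax theorem in place of a hiding property.

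**Proof** Write $C_x$ for the concepts of $\mathcal C$, where $x\in\{0,1\}^s$. Put $\ell=3s$ and $L=4t+3$. For $z=(z_1,\dots,z_\ell)\in(\{0,1\}^t)^\ell$ and $u\in\{0,1\}^s$, let
$$G_z(u)=(C_u(z_1),\dots,C_u(z_\ell)),\qquad \mathrm{Com}(x,u,z)=\big(z,\ H(x,z)\oplus G_z(u)\big),$$
where $H$ is a hash function with $\ell$ output bits.

Call $H$ *good* if, for every $(z,c)$, at most $L$ strings $x$ satisfy $\mathrm{Com}(x,u,z)=(z,c)$ for some $u$. Draw $H$ from an efficiently computable $(L+1)$-wise independent family. For fixed $(z,c)$, a given $x$ qualifies with probability at most $2^{s-\ell}=2^{-2s}$. So $H$ fails to be good with probability at most
$$2^{\ell(t+1)}\cdot2^{s(L+1)}\cdot2^{-2s(L+1)}=2^{-s(t+1)}.$$
Fix a good $H$ for each $(s,t)$, and define $\mathcal P$ by
$$p_{(x,u,z)}(w,y)=[\mathrm{Com}(x,u,z)=w]\wedge C_x(y).$$
All lengths are polynomially related to $s+t$, so we continue to index by $(s,t)$.

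1. Define the *type* of $(x,u,z)$ to be $(\mathrm{Com}(x,u,z),x)$. For any fixed $(w,y)$, the value $p_{(x,u,z)}(w,y)$ depends only on the type, and it is 1 for at most $L$ types. Given $n=4L+1$ equations, output 1 if two equations of the same type have different right-hand sides, or if more than $L$ types occur with right-hand side 1. This never refutes a satisfiable system.

   For completeness, let $d$ be the number of distinct types. If $d\le n-2$, the first test applies with probability $1-2^{d-n}\ge3/4$. Otherwise $d\ge4L$. Choosing one equation of each type, Chebyshev's inequality shows that the second test applies with probability at least $1-4/d\ge6/7$.

2. By Theorem 3, there is a refuter $\mathcal B$ for $\mathcal P^*$, using $n$ equations, say. It suffices to refute $\mathcal C^*$. For $\bar y=(y_1,\dots,y_n)$ and $b\in\{0,1\}^n$, write $\mathcal B(w,\bar y,b)$ for the output of $\mathcal B$ on the equations $((w,y_i),b_i)$. Write $C_x(\bar y)$ for the vector of labels.

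   Consider the zero-sum game in which one player picks $z$, the other picks $(x,\bar y)$, and the payoff is
   $$A(z;x,\bar y)=\Pr\big[\mathcal B((z,c),\bar y,C_x(\bar y))=1\big],$$
   with $c\in\{0,1\}^\ell$ uniform. Each player has $2^{\mathrm{poly}(s,t)}$ pure strategies. By Hoeffding's inequality and a union bound, any mixed strategy can be replaced by a uniform choice from a polynomial-length list, changing its payoff against each pure strategy by at most $1/12$ (Althöfer, 1994; Lipton and Young, 1994). By the minimax theorem, one of the following holds, according to whether the value of the game is at most $1/2$.

   (a) *There is a list of strings $z$ with average payoff at most $7/12$ against every $(x,\bar y)$.* Given $n$ equations $(\bar y,b)$ over $\mathcal C^*$, draw $z$ from the list, draw $c$ uniformly, and output $\mathcal B((z,c),\bar y,b)$. If $b=C_x(\bar y)$ for some $x$, the output is 1 with probability at most $7/12$. If $b$ is uniform, it is 1 with probability at least $2/3$, by the completeness of $\mathcal B$.

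   (b) *There is a list of pairs $(x,\bar y)$ with average payoff at least $5/12$ against every $z$.* Given $\ell$ equations $(z,b)$ over $\mathcal C^*$, draw $(x,\bar y)$ from the list, set $c=H(x,z)\oplus b$, and output $\mathcal B((z,c),\bar y,C_x(\bar y))$. If $b=G_z(u)$ for some $u$, then $(x,u,z)$ satisfies the system given to $\mathcal B$, so the output is 1 with probability at most $1/3$. If $b$ is uniform, then $c$ is uniform and independent of $(x,\bar y)$, so the output is 1 with probability at least $5/12$.

   In either case, hardwiring the list and amplifying gives a refuter for $\mathcal C^*$. ■

**Corollary 14** *In the nonuniform setting, the following are equivalent:*

1. *Every class is PAC learnable iff it is RRHS-refutable.*
2. *The class of all Boolean circuits is PAC learnable.*

**Proof** For (1)⇒(2), apply Theorem 13 with $\mathcal C$ the class of circuits. Conversely, if circuits are learnable, then so are every class and its dual. By Theorem 3, every class is then also refutable. ■

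## 6. Black-Box Duality

Theorem 13 uses a hash function whose goodness we cannot efficiently verify. We now show that no relativizing argument gives a uniform version of Corollary 14. Mahmoody and Pass (2012) found a related obstacle for non-interactive commitments.

The algorithm below uses the certificate-querying method of Blum and Impagliazzo (1987). Its analysis uses an information argument of the kind familiar from set disjointness.

**Lemma 15** *Fix $s,t$, and let $\mathcal P^O$ be defined by an evaluation algorithm making at most $d\ge1$ queries to a Boolean oracle $O$. Suppose $\mathcal B$ makes at most $q$ queries and, for every $O$, RRHS-refutes $\mathcal P^O$ using $k$ equations. Then there is a deterministic algorithm that, for every $O$, RRHS-refutes $(\mathcal P^O)^*$ using $n=200k^2(s+q+2)$ equations and $\mathrm{poly}(n,d)$ queries. It runs in polynomial space if the evaluation algorithm does.*

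**Proof** Fix $O$ and left-hand sides $y_1,\dots,y_n$. Put $w=nd$ and $L=20k^2w$.

A *certificate* for $b\in\{0,1\}^n$ is a pair $(x,C)$, where $C$ is a partial oracle on at most $w$ positions that answers all queries of $\mathrm{Eval}(x,y_j)$ and makes it output $b_j$, for every $j$. A certificate is *live* if it agrees with the oracle answers seen so far. Its *residue* is the set of its positions not yet queried. On right-hand side $b$, repeat:

- (a) If no certificate for $b$ is live, output 1. If some live certificate has empty residue, output 0.
- (b) Greedily collect live certificates with pairwise disjoint residues. If $L$ are found, output 0. Otherwise, query all positions in the collected residues.

By maximality, the queries in (b) shrink the residue of every certificate that stays live. So the algorithm makes at most $Lw^2$ queries. It is sound, because a satisfiable system has a certificate that agrees with $O$ everywhere.

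For completeness, let $U$ be the set of $b$ on which it outputs 0, and suppose that $|U|>2^n/3$. Say that $C$ *changes* a position if it disagrees with $O$ there. A live certificate changes only positions in its residue. Hence each $b\in U$ has a distribution on its certificates that changes any given position with probability at most $1/L$.

Draw $k$ independent triples $(b^i,x_i,C_i)$, with $b^i$ uniform in $U$ and $(x_i,C_i)$ from the corresponding distribution. Let $O'$ be $O$ with every position changed by some $C_i$ flipped. Except with probability $k^2w/L=1/20$, no $C_i$ changes a position in the domain of another. In that event, $O'$ extends every $C_i$.

Run $\mathcal B^{O'}$ on the equations $p_{x_i}(y)=c_i$, in two experiments:

- In Experiment 0, $c\in\{0,1\}^k$ is uniform and independent. The output is 1 with probability at least $2/3$.
- In Experiment 1, $J\in[n]$ is uniform and $c_i=b^i_J$. If $O'$ extends every $C_i$, then $y_J$ is a solution. So the output is 1 with probability at most $1/3+1/20$.

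We show that these probabilities cannot be so far apart. Fix $c$ and the coins of $\mathcal B$. For each $i$, record $x_i$ and, for each query, whether $C_i$ changes the queried position. The record determines the run of $\mathcal B$. The outcomes giving a particular record form a product set $\Pi=\Pi_1\times\dots\times\Pi_k$, and there are at most $2^{k(s+q)}$ such sets.

Let $\beta_{ij}=2\Pr[b^i_j=c_i\mid\Pi_i]-1$. The pair $(c,\Pi)$ has probability $2^{-k}\Pr[\Pi]$ in Experiment 0. In Experiment 1, this probability is multiplied by
$$\mathbb E_J\prod_i(1+\beta_{iJ})\ \ge\ 1-\mathbb E_J\sum_i|\beta_{iJ}|.$$
Conditioned on $\Pi_i$, the string $b^i$ takes each value with probability at most $3\cdot2^{-n}/\Pr[\Pi_i]$. Subadditivity of entropy and Pinsker's inequality give
$$\sum_j\beta_{ij}^2\le2\ln\big(3/\Pr[\Pi_i]\big).$$
Sum over $i$ and average over $\Pi$, using $\mathbb E\ln(1/\Pr[\Pi])\le k(s+q)\ln2$. This yields $\mathbb E\sum_{i,j}\beta_{ij}^2\le2k(s+q+2)$. By Cauchy–Schwarz,
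$$\mathbb E_{\Pi,J}\sum_i|\beta_{iJ}|\le\sqrt{2k^2(s+q+2)/n}=1/10.$$
Averaging over $c$ and the coins, the output in Experiment 1 is 1 with probability at least $2/3-1/10>1/3+1/20$, a contradiction. ■

**Theorem 16** *There is an oracle relative to which, for uniform algorithms:*

1. *Every class with polynomial-time evaluation is PAC learnable iff it is RRHS-refutable.*
2. *Some class with polynomial-time evaluation is not PAC learnable.*

**Proof** The oracle consists of a PSPACE-complete language together with a set $O$ built by finite extensions. Enumerate all triples consisting of a clocked polynomial-time evaluation machine, a clocked probabilistic polynomial-time machine $\mathcal B$, and a polynomial number of equations.

At each stage, let $\rho$ be the finite part of $O$ fixed so far. Suppose that, for some extension of $\rho$ and some $(s,t)$, the machine $\mathcal B$ violates Definition 2 for the class in question. Then fix the finitely many bits on which this violation depends. If there is no such extension, do nothing. Bits that are never fixed are set to 0. Any refuter that is correct for the final $O$ is thus correct for *all* extensions of some finite $\rho$.

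1. Suppose $\mathcal P$ is refutable. Hardwire the corresponding $\rho$ into the evaluator and the refuter, so that the hypothesis of Lemma 15 holds. In the resulting refuter for $\mathcal P^*$, each query and the final output are computable in polynomial space from the input and the earlier answers. So it runs in polynomial time with the PSPACE oracle. By symmetry, $\mathcal P$ is refutable iff $\mathcal P^*$ is. Now apply Theorem 3.

2. Let $p_x(y)=O(\langle x,y\rangle)$. If this class were learnable, some $\mathcal B$ would refute its dual for all extensions of a finite $\rho$. Take $s=t$ large, take distinct $y_1,\dots,y_n$, and extend $\rho$ by zeros. By completeness, some fixed $b$ is refuted with probability at least $2/3$.

   Since $\mathcal B$ makes polynomially many queries, there is an $x$ not mentioned in $\rho$ such that $\mathcal B$ queries a position $\langle x,\cdot\rangle$ with probability less than $1/3$. Reset $O(\langle x,y_j\rangle)=b_j$ for all $j$. The system is now satisfiable and is refuted with probability more than $1/3$, a contradiction. ■

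The following table compares the cases considered above.

| class $\mathcal P$ | learning $\mathcal P$ vs. RRHS-refuting $\mathcal P$ |
|---|---|
| DNF (Vadhan, 2017) | equivalent |
| decision trees, with polynomially many examples or equations | learning is easier, under Assumption 8 |
| the class of Theorem 13, for $\mathcal C$ the class of circuits | refuting is easy; learning is as hard as for circuits |
| every polynomial-time class, relative to the oracle of Theorem 16 | equivalent |

Two questions remain open. We do not know whether decision trees can be learned from polynomially many examples in quasipolynomial time. Also, the hard example distributions in Theorem 13 depend on the concept, and we do not know whether a weak pseudorandom function family can itself be RRHS-refutable in polynomial time.
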